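# Online Time Series Prediction without a Bound on the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of a bounded time series, under the squared loss, against invertible ARMA models of *arbitrary order* whose coefficients satisfy $\sum|\alpha_i|\le A$ and $\sum|\beta_i|\le B$. We determine the minimax regret for all $A\ge0$ and $B>0$, up to constant factors except in two boundary cases where logarithmic gaps remain. The condition $B<1$, introduced by Anava, Hazan, Mannor and Shamir as a technical assumption, turns out to mark a sharp threshold. For moving average models the minimax regret is $\Theta(\sqrt{T\log T})$ for every $B\le1$, unit roots included, and $\Theta(T\log\log T/\log T)$ for every $B>1$. When $A>1$, the regret exponent is $1/2$ below the threshold, $3/4$ on it, and $1$ above it.

## 1 Introduction

An autoregressive moving average (ARMA) model explains each signal of a time series through $k$ earlier signals, with coefficients $\alpha_i$, and $q$ earlier noise terms, with coefficients $\beta_i$. Anava, Hazan, Mannor and Shamir [AHMS13] showed that a long autoregression, trained online, predicts almost as well as the best such model, although the noise is never observed. They assume that
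$$\sum_i|\beta_i|<1-\varepsilon,$$
and suggest that this condition is an artifact of their proof.

There is a good reason for this view. The condition serves to make the model invertible, and it is much stronger than invertibility. Later papers accordingly replaced it by conditions on the roots of the moving average polynomial.

However, a bound on $\sum|\beta_i|$ also limits the size of the model class, and it remains meaningful when $q$ is as large as the horizon $T$, or infinite. The regret bounds of [AHMS13] are vacuous in that range. We therefore ask: *how well can one predict if the sums of the absolute coefficients are bounded, but the orders are not?* In linear regression, the radius of an $\ell_1$ ball affects only the constant in the regret. We show that for ARMA models it changes the exponent, and that the change occurs exactly at radius one.

### 1.1 Summary of results

Let $V_T(A,B)$ be the minimax regret, over sequences in $[-1,1]^T$, against invertible ARMA models of any order with $\sum|\alpha_i|\le A$ and $\sum|\beta_i|\le B$.

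**Theorem 1.1.** *Fix $A\ge0$ and $B>0$. As $T\to\infty$, $V_T(A,B)$ has the following order.*

| | $B<1$ | $B=1$ | $B>1$ |
|---|---|---|---|
| $A<1$ | $\Theta(\sqrt{T\log T})$ | $\Theta(\sqrt{T\log T})$ | $\Theta\big(T\frac{\log\log T}{\log T}\big)$ |
| $A=1$ | $\Theta(\sqrt{T\log T})$ | $\tilde\Theta(\sqrt T)$ | $\Theta\big(T\frac{\log\log T}{\log T}\big)$ |
| $A>1$ | $\Theta(\sqrt{T\log T})$ | $\tilde\Theta(T^{3/4})$ | $\Theta(T)$ |

*Moreover, for $A>1$ and uniformly in $\varepsilon\in[0,1/2]$,*
$$V_T(A,1-\varepsilon)=\tilde\Theta\big(\min\{\sqrt T/\varepsilon,\ T^{3/4}\}\big).$$

Here $\tilde\Theta$ hides powers of $\log T$. The upper bounds are Theorems 3.1, 3.2 and 3.4, together with the trivial bound $V_T\le T$. The lower bounds are Theorems 4.1, 4.3 and 4.4.

An algorithm using $O(T)$ operations per round attains the first column, the rate $T^{3/4}$, and the dependence on $\varepsilon$. Our other algorithms aggregate exponentially many experts. The lower bound $\Omega(T\log\log T/\log T)$ holds even when the data are generated by a strictly invertible moving average model with bounded, independent, zero-mean noise.

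### 1.2 Related work

For the squared loss, the regret bound of [AHMS13] is $O(k\log T+q\log^2T)$ at a fixed margin $\varepsilon$. Its extensions to other invertible models [LHZS16, XBF16] and the analogous bounds for Kalman filters [GLS+20, TP23] depend on the order or on the rate at which the predictor forgets its past. Results for infinite memory typically impose a decay rate on the coefficients [GZ01, Agg26]. Dimension-free bounds for linear dynamical systems require a real spectrum [HSZ17, RJR20], or a spectrum that avoids a wedge [MH26]. Our classes satisfy none of these restrictions. For example, $B=1$ allows $1-z^q$ for every $q$. To our knowledge, their minimax regret has not been studied.

The closest work in method is that of Gerchinovitz and Yu [GY14] on online *linear* regression over $\ell_1$ balls. We borrow their use of clipping and of Maurey's sampling argument. The upper bound in our first column follows directly from their work and [KW97], and we include it for completeness. The other two columns do not, because there the autoregressive representation of a model has no bounded $\ell_1$ norm.

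Related phenomena appear elsewhere. Renewal processes have redundancy $\Theta(\sqrt T)$ with no mixing assumption [CS96, HJW24], and for $B\le1$ the inverse of a moving average filter is a signed renewal sequence. The positivity used in Lemma 3.3 is the positive real condition of recursive identification [Lju77]. Norm-controlled inversion of absolutely convergent power series also has a sharp threshold [Nik99]. These works do not give regret bounds for ARMA prediction.

## 2 Preliminaries and model

### 2.1 Time series modelling

A *filter* is a real power series $f=\sum_{i\ge0}f_iz^i$. It acts on $X\in\mathbb R^T$ by $(fX)_t=\sum_{i<t}f_iX_{t-i}$. Composition of filters is multiplication of series, and the action depends only on $f$ modulo $z^T$. We write $f\equiv g$ for equality modulo $z^T$. The norms $\|f\|_1,\|f\|_2$ are those of the coefficient sequence, $\|f\|_\infty$ is the supremum on the unit disc, and $\|X\|$ is the Euclidean norm.

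Given $\alpha=\sum_{i\ge1}\alpha_iz^i$ and $\beta=\sum_{i\ge1}\beta_iz^i$, set
$$a=1-\alpha,\qquad b=1+\beta .$$
The ARMA equation with noise $\xi$ is $aX=b\xi$. The model is *invertible* if $b$ has no zero in the open unit disc. This is automatic when $\|\beta\|_1\le1$. Let $\mathcal M(A,B)$ be the set of invertible models with $\|\alpha\|_1\le A$ and $\|\beta\|_1\le B$.

### 2.2 The online setting

A model predicts by substituting its own past errors for the noise:
$$\tilde X_t=\sum_{i=1}^{t-1}\alpha_iX_{t-i}+\sum_{i=1}^{t-1}\beta_i\,(X_{t-i}-\tilde X_{t-i}).$$
Up to initialization, this is the predictor $X^\infty_t$ of [AHMS13]. Its vector of errors is $(a/b)X$, so its total loss is
$$L(\alpha,\beta)=\|(a/b)X\|^2 .$$
If the model generated the data, its errors are exactly the noise terms.

In round $t$ the learner outputs $p_t$ and then observes $X_t$. We define
$$V_T(A,B)=\inf_{\text{learner}}\ \sup_{X\in[-1,1]^T}\Big\{\sum_{t=1}^T(X_t-p_t)^2-\inf_{\mathcal M(A,B)}L(\alpha,\beta)\Big\}.$$
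By convexity, randomization does not help the learner.

### 2.3 Our assumptions and basic tools

We assume only that $|X_t|\le1$ and that signals and noise vanish before time $1$. The upper bounds do not require the data to come from any model. Throughout, $T$ is sufficiently large, and $c,C$ are positive constants that may depend on $A$ and $B$ unless stated otherwise. The zero model has loss at most $T$, so in upper bounds we need only consider comparators with $L\le T$.

We use three standard facts.

**(F1) Comparison.** If $F$ is a random summable filter with $\mathbb E|F(e^{i\omega})|^2\le1+\eta$ for all $\omega$, then $\mathbb E\|FY\|^2\le(1+\eta)\|Y\|^2$ for every fixed $Y\in\mathbb R^T$. To see this, extend $Y$ by zeros and apply Parseval's identity.

**(F2) Aggregation** [CBL06, Chapter 3]. Given $N$ predictors, clip them to $[-1,1]$ and average them by exponential weights with rate $1/8$. The regret to the best of them is at most $8\log N$.

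**(F3) The Salem–Zygmund bound.** Consider a polynomial of degree less than $m\le T$ with independent, centered coefficients bounded by $\tau$. With probability at least $1-T^{-10}$, its supremum norm is at most $C\tau\sqrt{m\log T}$.

Finally, if $\|f\|_1\le1$, a *random monomial of $f$* equals $\operatorname{sign}(f_i)z^i$ with probability $|f_i|$, and $0$ with the remaining probability. Its mean is $f$.

## 3 Online time series prediction

### 3.1 ARMA Exponentiated Gradient (ARMA-EG)

Our first algorithm learns an autoregression on the whole past, using the method of [KW97] with clipping.

> **Algorithm 1: ARMA-EG.**
>
> 1. Input: $A$ and $\delta\in(0,1]$. Set $U=(A+1)/\delta$ and $\eta=\frac1{8U}\sqrt{8\log(2T)/T}$.
> 2. Let $w$ be uniform on the pairs $(i,\sigma)\in\{1,\dots,T\}\times\{\pm1\}$.
> 3. For $t=1,\dots,T$:
>    - Compute $p_t^\circ=U\sum_{i,\sigma}w_{i,\sigma}\,\sigma X_{t-i}$, and predict its projection $p_t$ onto $[-1,1]$.
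>    - Observe $X_t$ and set $g_t=2(p_t-X_t)$.
>    - Multiply each $w_{i,\sigma}$ by $\exp(-\eta Ug_t\sigma X_{t-i})$ and normalize.

**Theorem 3.1.** *Let $\varepsilon\in[0,1)$ and $\delta=\max\{\varepsilon,(\log T/T)^{1/4}\}$. The regret of Algorithm 1 against $\mathcal M(A,1-\varepsilon)$ is*
$$O\Big((A+1)\min\big\{\sqrt{T\log T}/\varepsilon,\ T^{3/4}\log^{1/4}T\big\}\Big),$$
*with an absolute constant.*

*Proof.* **Step 1: regret against autoregressions.** Since $|X_t|\le1$, we have $g_t(p_t^\circ-p_t)\ge0$. Hence for every real $y$,
$$(p_t-X_t)^2-(y-X_t)^2\le g_t(p_t-y)\le g_t(p^\circ_t-y).$$
The weights follow the Hedge algorithm on $2T$ losses in $[-4U,4U]$. By [CBL06, Theorem 2.2], the regret against any predictor $\gamma X$ with $\gamma(0)=0$ and $\|\gamma\|_1\le U$ is at most $4U\sqrt{2T\log(2T)}$.

**Step 2: replacing a model by an autoregression.** The model $(\alpha,\beta)$ predicts $\gamma X$ with $\gamma=(\alpha+\beta)/(1+\beta)$. If $\delta=\varepsilon$, the geometric series gives $\|\gamma\|_1\le U$, and we are done.

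Otherwise, replace $\beta$ by $\rho\beta$ with $\rho=1-\delta$. The new model has $\|\gamma\|_1\le U$, and its errors are the old errors filtered by $(1+\beta)/(1+\rho\beta)$. For $|w|\le1$,
$$\Big|\frac{1+w}{1+\rho w}\Big|^2=\frac1{(1+\rho)^2}\Big|1+\frac{w+\rho}{1+\rho w}\Big|^2\le\frac4{(2-\delta)^2}\le1+3\delta. \tag{1}$$
By (F1), the replacement costs at most $3\delta T$. Adding the bound of Step 1 proves the theorem. ∎

### 3.2 Prediction on the threshold

When $B=1$, the filter $1/b$ may have poles on the unit circle, and a small change in $\beta$ may change the predictions greatly. Nevertheless, the exponent $1/2$ survives if the autoregressive part is restricted.

**Theorem 3.2.**

1. *If $A<1$, then $V_T(A,1)=O(\sqrt{T\log T})$.*
2. *Let $1\le k,q\le T$. Against ARMA$(k,q)$ models with $\max_i|\alpha_i|\le1$ and $\|\beta\|_1\le1$, regret $O\big(k\log T+\sqrt{T\log(2q+1)}\big)$ is attainable, with an absolute constant.*
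3. *$V_T(1,1)=O(\sqrt T\log^{3/2}T)$.*

*Proof.* Coefficients at lags beyond $T$ have no effect, so we discard them. In each part we replace the comparator by a random member of a fixed finite family, and then apply (F2) to that family.

**Part 1.** Let $\hat b$ be the random filter of Lemma 3.3 below, built from $s$ monomials. Independently, let $1-\hat a$ be the average of $s$ independent random monomials of $\alpha$. On the unit circle $\hat a$ has mean $a$ and variance at most $1/s$, and $|a|\ge1-A$. Therefore
$$\mathbb E\Big|\frac{\hat a}{a}\cdot\frac b{\hat b}\Big|^2\le\Big(1+\frac1{s(1-A)^2}\Big)\Big(1+\frac{c_0}s\Big)^2=1+O(1/s).$$
By (F1), some realization satisfies $\|(\hat a/\hat b)X\|^2\le L(\alpha,\beta)+O(T/s)$. The pair $(\hat a,\hat b)$ lies in a fixed family of size at most $(2T+1)^{2s}$. The regret is thus $O(T/s+s\log T)$, and we take $s=\lceil\sqrt{T/\log T}\rceil$.

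**Part 2.** Use $\hat b$ with $s=\lceil\sqrt{T/\log(2q+1)}\rceil$, at a cost of $O(T/s)$. Then round each $\alpha_i$ to a multiple of $T^{-3}$. As $\|1/\hat b\|_1\le1+s/c_0$, rounding changes each error by $O(1/T)$ and the loss by $O(1)$. The family has at most $(2T^3+1)^k(2q+1)^s$ members.

**Part 3.** Replace $\beta$ by $(1-1/T)\beta$, which costs at most $3$ by (1) and ensures $\|1/b\|_1\le T$. Next replace $\alpha$ by $(1-T^{-2})\alpha$, which changes each error by at most $1/T$ and costs $O(1)$. The series of the logarithm now gives
$$\|\log(a/b)\|_1\le K:=3\log T.$$
Let $u$ be $\log(a/b)$ truncated below degree $T$, so that $a/b\equiv e^u$ and $u(0)=0$. Let $\hat u$ be $K$ times the average of $s$ independent random monomials of $u/K$. On the unit circle, Hoeffding's lemma gives
$$\mathbb E|e^{\hat u-u}|^2=\mathbb E\,e^{2\operatorname{Re}(\hat u-u)}\le e^{2K^2/s}.$$
We aggregate the at most $(2T+1)^s$ predictors $(1-e^{\hat u})X$. For $s=\lceil\sqrt{T\log T}\rceil$, the regret is $O(TK^2/s+s\log T)=O(\sqrt T\log^{3/2}T)$. ∎

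It remains to prove the sampling lemma. Near a zero of $b$, sampling has a large relative variance. Shrinking the sample slightly lowers the loss at the same frequencies, and the two effects cancel.

**Lemma 3.3.** *There is an absolute constant $c_0\ge1$ with the following property. Let $\|\beta\|_1\le1$, let $W_1,\dots,W_s$ be independent random monomials of $\beta$, and set*
$$\hat b=1+\frac{W_1+\dots+W_s}{s+c_0}.$$
*Then $\mathbb E|b/\hat b|^2\le(1+c_0/s)^2$ at every point of the unit circle.*

*Proof.* Fix a point of the circle and any $c_0\ge1$. Put
$$y=(s+c_0)\hat b=c_0+\sum_j(1+W_j),\qquad \mu=\mathbb Ey=c_0+sb,\qquad v=\mathbb E|y-\mu|^2 .$$
Since $|W_j|\le1$, we have $|1+W_j|^2\le2\operatorname{Re}(1+W_j)$. Thus $v\le2s\operatorname{Re}b$, and
$$|y|\ge1,\qquad|\mu|\ge\max\{1,v/2\},\qquad|\mu|^2\ge s^2|b|^2+c_0v. \tag{2}$$

Let $\Delta=y/\mu-1$. For an absolute $C\ge1$,
$$|\mu/y|^2\le1-2\operatorname{Re}\Delta+C|\Delta|^2+64|\mu|^2|\Delta|^6 .$$
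For $|\Delta|\le1/2$ this is Taylor's theorem for $|1+\Delta|^{-2}$. For $|\Delta|>1/2$, the first three terms sum to at least $|1-\Delta|^2\ge0$, and the last is at least $|\mu|^2\ge|\mu/y|^2$.

Rosenthal's inequality states that independent centered variables satisfy $\mathbb E|\sum Z_j|^6\le C[(\sum\mathbb E|Z_j|^2)^3+\sum\mathbb E|Z_j|^6]$. The centered summands of $y$ are bounded by $2$, so by (2),
$$\mathbb E|y-\mu|^6\le C(v^3+v)\le5Cv|\mu|^2.$$
As $\mathbb E\Delta=0$, we obtain $\mathbb E|\mu/y|^2\le1+C_1v/|\mu|^2$, where $C_1\ge1$ does not depend on $c_0$. Choose $c_0=C_1$. The last inequality of (2) then gives
$$\mathbb E\Big|\frac{sb}y\Big|^2\le\Big(1-\frac{c_0v}{|\mu|^2}\Big)\Big(1+\frac{c_0v}{|\mu|^2}\Big)\le1,$$
which is the claim. ∎

### 3.3 Prediction beyond the threshold

For $B>1$, invertibility still yields sublinear regret.

**Theorem 3.4.** *If $A\le1$, then $V_T(A,B)=O(T\log\log T/\log T)$ for every $B$. The same bound holds for every $A$ if the comparators are required to have $a\ne0$ in the open unit disc.*

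*Proof.* In both cases $a$ and $b$ have no zeros in the disc. Fix a representative of each cell of Lemma 3.5 below, applied with radius $\max\{A,B\}$. If $a',b'$ represent $a,b$, then $a'/b'\equiv e^Pa/b$ with $\|P\|_\infty=O(1/\log T)$. By (F1), passing to the representatives costs $O(T/\log T)$. Now apply (F2). ∎

**Lemma 3.5.** *The filters $b$ with $b(0)=1$, $\|b\|_1\le1+B$ and no zeros in the open unit disc can be partitioned into $\exp(O(T\log\log T/\log T))$ cells, such that any $b,b'$ in one cell satisfy $b/b'\equiv e^P$ for a polynomial $P$ with $\|P\|_\infty=O(1/\log T)$.*

*Proof.* Set
$$\Lambda=\log T,\quad N=\lceil T/\log\Lambda\rceil,\quad r=1-1/N,\quad\eta=\Lambda^{-4},\quad H=\Lambda/20 .$$
The function $F=\log(1+B)-\log b$ is analytic in the disc. Its real part $v$ is nonnegative and has mean $\log(1+B)$ on the circle $|z|=r$. We attach to $b$ a label that determines $v$ on this circle up to $O(\eta)$. The cells are the sets of filters with equal labels.

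**Step 1: local expansions.** Divide the circle $|z|=r$ into $32N$ equal arcs with midpoints $z_j$. Let $v_j=v(z_j)$, and expand $F(z_j+w/N)=\sum_lf_{j,l}w^l$ for $|w|<1$. Carathéodory's inequality for functions with nonnegative real part gives $|f_{j,l}|\le2v_j$ for $l\ge1$. On arc $j$ we have $|w|\le1/8$, and hence $v_j/2\le v\le2v_j$. It follows that $\sum_jv_j=O(N)$.

Call arc $j$ *deep* if $v_j>H$. There are $O(N/\Lambda)$ deep arcs, so their set can be recorded in $O(N\log\Lambda/\Lambda)$ bits.

**Step 2: the deep arcs.** For each deep arc, record $d_j=\lceil\log_2(v_j/\eta)\rceil$. Also record $v_j$ and the real and imaginary parts of $f_{j,1},\dots,f_{j,d_j}$, rounded to multiples of $\eta$. This takes $O(d_j^2)$ bits. It determines $v$ on the arc up to $O(\eta)$, because $|w|\le1/8$ and $2v_j\sum_{l>d_j}8^{-l}\le\eta$. Since $\log^2x/x$ decreases for $x\ge e^2$,
$$\sum_{j\text{ deep}}d_j^2\le C\sum_j\frac{v_j}H\log^2\frac H\eta=O\Big(\frac{N\log^2\Lambda}\Lambda\Big)=O\Big(\frac{T\log\Lambda}\Lambda\Big).$$

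**Step 3: the other arcs.** Let $g$ be $b(rz)$ truncated at degree $T^2$. The discarded tail has $\ell_1$ norm at most $Be^{-T}$. Let $Q$ be $1+B$ times the average of $\lceil\sqrt T\rceil$ independent random monomials of $g/(1+B)$. By Hoeffding's inequality, some realization has $|Q-g|\le CT^{-1/4}\sqrt\Lambda$ at $T^3$ equally spaced points of the unit circle. As $\|(Q-g)'\|_\infty=O(T^2)$, it follows that $|Q(z)-b(rz)|\le T^{-1/5}$ on the whole unit circle.

Record this $Q$, using $O(\sqrt T\log T)$ bits. On an arc that is not deep, $|b|\ge e^{-2H}=T^{-1/10}$. There, two filters with the same label have values of $v$ within $2T^{-1/10}\le\eta$ of each other.

**Step 4: back to the unit circle.** Let $b,b'$ have the same label, and let $u=\log(b/b')$. Then $u(0)=0$ and $|\operatorname{Re}u|=O(\eta)$ on $|z|=r$. Let $P$ be $u$ truncated below degree $T$, so that $b/b'\equiv e^P$. We have
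$$P(re^{i\omega})=\frac1\pi\int_{-\pi}^\pi\operatorname{Re}u(re^{i\theta})\sum_{l=1}^{T-1}e^{il(\omega-\theta)}\,d\theta .$$
The kernel has $L^1$ norm $O(\Lambda)$, so $|P|=O(\eta\Lambda)$ on $|z|=r$. The maximum principle for $P(z)/z^T$ on $|z|\ge r$ gives $\|P\|_\infty=O(r^{-T}\eta\Lambda)$. Finally, $r^{-T}\le e^{2T/N}\le\Lambda^2$. ∎

## 4 Lower bounds

Let $n=\lfloor T/2\rfloor$. Our constructions place the unknown coefficients in a filter $h$ divisible by $z^{T-n}$. Then $h^2\equiv0$, and so
$$\frac1{1+h}\equiv e^{-h}\equiv1-h. \tag{3}$$

### 4.1 The baseline rate

**Theorem 4.1.** *For every $B>0$, $V_T(0,B)=\Omega(\sqrt{T\log T})$.*

*Proof.* We may assume $B\le1$. Let $X$ consist of independent uniform signs, so that every learner has expected loss at least $T$. Let $Y$ and $Z$ be its first and last $n$ entries. For $\beta=z^{T-n}P$, (3) gives
$$L(0,\beta)=T-2\langle Z,PY\rangle+\|PY\|^2,$$
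where filters now act on $\mathbb R^n$.

Take $s=\lceil T^{2/3}\rceil$ disjoint groups of $J=\lfloor n/(2s)\rfloor$ lags in $[0,n/2)$. In each group select the lag $i$ that maximizes $\langle Z,z^iY\rangle$, and give it coefficient $B/s$ in $P$. Viewing $Y$ as a polynomial and using (F3),
$$\mathbb E\|PY\|^2\le(B^2/s)\,\mathbb E\|Y\|_\infty^2=o(\sqrt T).$$

For $i<i'<n/2$, the products $Y_{t-i}Y_{t-i'}$ with $i'<t\le n$ are independent uniform signs. So with probability $1-o(1)$, the vectors $z^iY$ are pairwise at distance at least $\sqrt n/2$. We now use Sudakov's minoration for random signs [Tal14, Chapter 5]: if $J$ vectors have entries in $[-1,1]$ and pairwise distances at least $d$, then their largest inner product with $Z$ has expectation at least $c\min\{d\sqrt{\log J},d^2\}$. This expectation is nonnegative for every $Y$. Applying the bound to each group gives $\mathbb E\langle Z,PY\rangle\ge cB\sqrt{T\log T}$. ∎

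### 4.2 Hiding a regression in a frequency band

The remaining bounds share one construction. Call a summable filter $\varphi$ a *$(D,\kappa)$-band filter* if
$$\sum_{l=0}^{D-1}\big|\varphi(e^{i(\omega+2\pi l/D)})\big|^2\le1\ \text{ for all }\omega,\qquad\sum_{i<n/4}\varphi_i^2\ge\frac\kappa D .$$
The first condition implies that, for every polynomial $w$,
$$\|\varphi\|_\infty\le1,\qquad\|\varphi(z)w(z^D)\|_2^2\le\|w\|_2^2/D. \tag{4}$$

Choose such a filter, an integer $1\le m\le n/(4D)$, a scale $\tau>0$, and a fixed filter $\psi$ with $\psi(0)=1$. Let $f$ be the density $\cos^2(\pi x/2)$ on $[-1,1]$. Draw the following independently:

- parameters $\theta_0,\dots,\theta_{m-1}$, with $\theta_j/\tau$ of density $f$;
- noise terms $\xi_t$, which are uniform signs for $t\le T-n$ and have density $f$ afterwards.

Define
$$h=z^{T-n}\varphi(z)\sum_{j<m}\theta_jz^{jD},\qquad X=\psi(1-h)\xi. \tag{5}$$

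**Lemma 4.2.** *For the process (5), every learner satisfies*
$$\mathbb E\Big[\sum_t(X_t-p_t)^2-\|\xi\|^2\Big]\ge\Gamma:=\frac{\kappa^2m}{32\pi^2}\log\Big(1+\frac{\kappa\tau^2n}{4D}\Big).$$
*Suppose further that $\max_t|X_t|\le T$ always, and let $\sigma\in(0,1]$. If, with probability at least $1-T^{-9}$, we have $\sigma X\in[-1,1]^T$ and $(a/b)X=\xi$ for some model in $\mathcal M(A,B)$, then $V_T(A,B)\ge\sigma^2\Gamma-1$.*

We apply the lemma first and prove it in Section 4.5.

### 4.3 The exponent 3/4

**Theorem 4.3.** *For $A>1$ there is $c>0$, depending only on $A$, such that for all large $T$ and all $\varepsilon\in[0,1/2]$,*
$$V_T(A,1-\varepsilon)\ge c\,\min\{\sqrt T/\varepsilon,\ T^{3/4}\}/\log T .$$

*Proof.* Let $\nu=\min\{A-1,1\}$ and $D=\lfloor\min\{1/\varepsilon,T^{1/4}\}\rfloor$. If $D<16/\nu^2$, the claim follows from Theorem 4.1 with $B=1/2$. Otherwise set
$$\rho=1-\frac1D,\qquad\rho_1=1-\frac1{\sqrt D},\qquad d=\rho-\rho_1\in[0,D^{-1/2}],$$
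and use (5) with
$$b=1-\rho z,\quad\psi=\frac{1-\rho_1z}b,\quad\varphi=\frac1{2D^2b^2},\quad\tau=\sqrt{D/T},\quad m=\Big\lfloor\frac{\nu D\sqrt T}{10}\Big\rfloor .$$
Since $D^2\le\sqrt T$, we have $m\le n/(4D)$ and $m\tau^2\le1/10$.

**Step 1: $\varphi$ is a band filter.** For $|\omega|\le\pi$ we have $|b(e^{i\omega})|^2\ge D^{-2}+2\omega^2/\pi^2$. The first sum in the definition is therefore at most $\frac12\sum_{l\ge0}(1+8l^2)^{-2}\le1$. Also, $\varphi_i=(i+1)\rho^i/(2D^2)$ and $\rho^i\ge1/e$ for $i<D$. So the second condition holds with $\kappa=1/100$, and $\Gamma=\Omega(m)$.

**Step 2: the model belongs to the class.** Clearly $\|\beta\|_1=\rho\le1-\varepsilon$. Let $a=b(1+h)/\psi$, so that $(a/b)X=\xi$ by (3). Substituting $b=(1-\rho_1z)-dz$ gives
$$a=1-(\rho_1+2d)z+\frac{d^2z^2}{1-\rho_1z}+\frac{z^{T-n}\sum_j\theta_jz^{jD}}{2D^2(1-\rho_1z)} .$$
As $\|1/(1-\rho_1z)\|_1=\sqrt D$,
$$\|\alpha\|_1\le1+2D^{-1/2}+m\tau D^{-3/2}\le1+\nu/2+\nu/10\le A .$$

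**Step 3: the signal is bounded.** From $\psi=1+dz/(1-\rho z)$ we get $\|\psi\|_2\le\sqrt2$ and $\|\psi\|_\infty\le2\sqrt D$. By (4), $\|h\|_2^2\le m\tau^2/D$. Hence $\|\psi(1-h)\|_2\le3$ for every $\theta$, and $|X_t|\le3\sqrt T$ always. Hoeffding's inequality, conditionally on $\theta$, gives $\max_t|X_t|\le15\sqrt{\log T}$ with probability at least $1-T^{-9}$.

Lemma 4.2 with $\sigma=1/(15\sqrt{\log T})$ now yields $V_T=\Omega(D\sqrt T/\log T)$. ∎

### 4.4 Nearly linear and linear regret

Once $B>1$, an invertible filter can be as small as $T^{-10}$ on a band of width about $1/\log T$. Such a band carries about $T/\log T$ parameters, and changing them barely affects the $\ell_1$ norm.

**Theorem 4.4.** *If $B>1$, then $V_T(0,B)=\Omega(T\log\log T/\log T)$. If also $A>1$, then $V_T(A,B)=\Omega(T)$.*

*Proof.* Let $\nu=\min\{B-1,1\}$ for the first claim, and $\nu=\min\{A-1,B-1,1\}$ for the second. Take $D,r,\chi,\varphi$ from Lemma 4.5 below. Set $\chi_1=(1-rz)\chi$ and $m=\lfloor n/(4D)\rfloor=\Theta(T/\log T)$. For every $\tau\le1$, the filter $h$ in (5) is a polynomial of degree less than $T$, and
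$$\max\{\|\chi h\|_1,\|\chi_1h\|_1\}\le2m\tau T^{-4}\le T^{-3}. \tag{6}$$

**Moving average models.** Use $\psi=\chi_1$ and $\tau^2=\sqrt{\log T}/m$, and let
$$a=1,\qquad b=\chi_1e^{-h}.$$
Then $b$ has no zeros in the closed unit disc, and $X=b\xi$ by (3). By (F3) and (4), with probability at least $1-T^{-10}$,
$$\|h\|_\infty\le C\log^{3/4}T\le\log T.$$
The Cauchy–Schwarz inequality gives $\|h^{l-1}\|_1\le\sqrt{lT}\,\|h\|_\infty^{l-1}$. So on this event,
$$\|b-\chi_1\|_1\le\|\chi_1h\|_1\sum_{l\ge1}\frac{\|h^{l-1}\|_1}{l!}\le T^{-3}\sqrt T\,e^{\|h\|_\infty}\le T^{-3/2}.$$
Thus $\|\beta\|_1\le1+\nu/2+T^{-3/2}\le1+\nu\le B$. Moreover, $|X_t|\le\|\chi_1(1-h)\|_1\le3$ always. Lemma 4.2 applies with $\sigma=1/3$, and
$$\Gamma\ge cm\log\big(1+\kappa\sqrt{\log T}\big)=\Omega(T\log\log T/\log T).$$

**ARMA models.** Use $\psi=\chi$ and $\tau=1$, and let
$$a=\chi_1(1+h),\qquad b=(1-rz)\chi^2 .$$
Again $(a/b)X=\xi$ by (3). By Lemma 4.5 and (6), this model lies in $\mathcal M(A,B)$ and $\max_t|X_t|=O(1)$, for every $\theta$. Lemma 4.2 applies with a constant $\sigma$, and $\Gamma\ge cm\log(1+\kappa m)=\Omega(T)$. ∎

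### 4.5 The two lemmas

**Lemma 4.5.** *Fix $\nu\in(0,1]$. For all large $T$ there are an integer $D=\Theta(\log T)$, a number $r\in(0,1)$ and filters $\chi,\varphi$ such that:*

1. *$\chi(0)=1$, $\|\chi\|_1=O(1)$, and $\chi$ has no zeros in the closed unit disc;*
2. *$\|(1-rz)\chi^j-1\|_1\le1+\nu/2$ for $j=1,2$;*
3. *$\varphi$ is a $(D,\frac1{64\pi})$-band filter and a polynomial of degree at most $2\sqrt T$;*
4. *$\|\chi\varphi\|_1\le T^{-4}$.*

*The implied constants depend only on $\nu$.*

*Proof.* The filter $\chi$ is a damped form of the classical singular inner function $\exp(-\frac{1+z}{1-z})$. In this proof $C$ is absolute. For $\delta\in(0,1)$, define
$$x(z)=\frac{\delta z}{1-z},\qquad\Phi(x)=\frac{e^{-x}}{(1+x)^2},\qquad\Psi(z)=\Phi(x(z)).$$

**Step 1: the $\ell_1$ bounds.** In the disc, $\operatorname{Re}x\ge-1/2$, and hence $|1+x|\ge(1+|x|)/3$. On this half-plane, for $j=1,2$,
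$$|\Phi^j-1|\le C\min\{1,|x|\},\qquad|(\Phi^j)'|\le C(1+|x|)^{-2}.$$
Note that $\delta+x=\delta/(1-z)$ and $x'=(\delta+x)^2/\delta$. Thus $|\Psi|\le C$ and $|\Psi'|\le C/\delta$. For $g_j=(1-z)(\Psi^j-1)$,
$$|g_j'|=\big|1-\Psi^j+(\delta+x)(\Phi^j)'(x)\big|\le C\min\{1,\delta/|1-z|\},$$
so $\|g_j'\|_2\le C\sqrt\delta$ by Parseval's identity.

Every filter satisfies $\|g\|_1\le|g(0)|+2\|g'\|_2$, by Cauchy–Schwarz. Therefore $\|\Psi\|_1\le C/\delta$ and $\|g_j\|_1\le C\sqrt\delta$. Fix $\delta$ so that the latter bound is at most $\nu/2$, and set
$$D=\lceil22\log T/\delta\rceil,\qquad r=1-1/D,\qquad\chi(z)=\Psi(rz).$$
Replacing $z$ by $rz$ does not increase $\ell_1$ norms, and $(1-z)\Psi^j-1=-z+g_j$. This proves items 1 and 2.

**Step 2: $\chi$ is small on a band.** For $|\omega|\le1/D$ we have $|1-re^{i\omega}|^2\le2/D^2$, and so $\operatorname{Re}\frac1{1-re^{i\omega}}\ge D/2$. Hence $\operatorname{Re}x(re^{i\omega})\ge11\log T-1$, which gives $|\chi(e^{i\omega})|\le T^{-10}$.

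**Step 3: the band filter.** Let $d=\lfloor\sqrt T\rfloor$. The probability density on $[-\pi,\pi]$ proportional to $\cos^{2d}(\omega/2)$ has mass at most $Cd\,e^{-d/(64D^2)}\le T^{-10}$ outside $|\omega|\le1/(4D)$. Let $\zeta$ be its periodic convolution with the indicator of $|\omega|\le1/(2D)$. This is an even trigonometric polynomial of degree at most $d$, with values in $[0,1]$. It is at least $1/2$ for $|\omega|\le1/(4D)$, and at most $T^{-10}$ for $1/D\le|\omega|\le\pi$.

Define $\varphi(e^{i\omega})=\frac12e^{id\omega}\zeta(\omega)$. Among $D$ equally spaced frequencies, at most one lies in $[-1/D,1/D]$. This gives the first band condition. Parseval's identity gives $\|\varphi\|_2^2\ge1/(64\pi D)$, and item 3 follows.

Finally, $g=\chi\varphi$ satisfies $\|g\|_2\le\|g\|_\infty\le CT^{-10}$ and $\|g'\|_2\le C/\delta+C\sqrt T\le T$. Splitting its coefficients at index $T^{11}$ and applying Cauchy–Schwarz,
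$$\|g\|_1\le2T^{11/2}\|g\|_2+T^{-11/2}\|g'\|_2\le T^{-4}. \qquad∎$$

*Proof of Lemma 4.2.* **Step 1: reduction to regression.** Let $Y=(1-h)\xi$. Since $\psi$ is known and $\psi(0)=1$, the pasts of $X$ and $Y$ determine each other and determine $X_t-Y_t$. So we may suppose that the learner predicts $Y$.

The first $T-n$ rounds reveal $Y_t=\xi_t$ and have nonnegative expected excess loss. Condition on them. For $1\le t\le n$,
$$Y_{T-n+t}=\xi_{T-n+t}-\theta^\top x_t,\qquad x_{t,j}=(z^{jD}\varphi\,\xi)_t ,$$
and the vectors $x_t\in\mathbb R^m$ are now fixed. The expected excess loss in this round is $\mathbb E(\theta^\top x_t+p)^2$, where $p$ is the prediction. We may assume that it is finite.

**Step 2: the van Trees inequality** (see [GL95]). Let $H_t=\tau^{-2}I+\sum_{l\le t}x_lx_l^\top$. The joint density of $\theta$ and the first $t-1$ regression responses is continuously differentiable and compactly supported. Let $S$ be the gradient of its logarithm in $\theta$.

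The Fisher information of $f$ is $\pi^2$, so $\mathbb ESS^\top=\pi^2H_{t-1}$. Integration by parts in $\theta$ gives $\mathbb E[(\theta^\top x_t+p)S]=-x_t$. Taking the inner product with $H_{t-1}^{-1}x_t$ and applying Cauchy–Schwarz,
$$\mathbb E(\theta^\top x_t+p)^2\ge\frac{x_t^\top H_{t-1}^{-1}x_t}{\pi^2}\ge\frac1{\pi^2}\log\frac{\det H_t}{\det H_{t-1}} .$$
The total expected excess loss is therefore at least $\pi^{-2}\,\mathbb E\log\det(I+\tau^2G)$, where $G=\sum_{t\le n}x_tx_t^\top$.

**Step 3: the spectrum of $G$.** Let $U_j$ be the $n\times n$ matrix of the filter $z^{jD}\varphi$. Then $G_{jl}$ is the quadratic form of $U_j^\top U_l$ in the signs $\xi_1,\dots,\xi_n$. The band conditions and $jD\le n/4$ give
$$\|U_j\|_{\rm op}\le1,\qquad\frac{\kappa n}{2D}\le\|U_j\|_F^2\le\frac nD .$$
By (4), $w^\top(\mathbb EG)w=\|\sum_jw_jU_j\|_F^2\le(n/D)\|w\|^2$ for all $w$. Also, $\operatorname{Var}G_{jl}\le2\|U_j^\top U_l\|_F^2\le2n/D$. Hence
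$$\mathbb E\operatorname{tr}G\ge\frac{\kappa mn}{2D},\qquad\mathbb E\operatorname{tr}G^2\le\frac{mn^2}{D^2}+\frac{2m^2n}D\le\frac{2mn^2}{D^2}.$$
A uniformly chosen eigenvalue $\lambda$ of $(D/n)G$ thus has $\mathbb E\lambda\ge\kappa/2$ and $\mathbb E\lambda^2\le2$. The Paley–Zygmund inequality gives $\Pr(\lambda\ge\kappa/4)\ge\kappa^2/32$. Together with Step 2, this proves the bound $\Gamma$.

**Step 4: bounded sequences.** Take a learner with worst-case regret $R$, which is nonnegative because $X=0$ is allowed. Clip its predictions to $[-1,1]$, and let it predict $0$ after any signal outside $[-1,1]$. Run it on $\sigma X$. Its loss minus $\sigma^2\|\xi\|^2$ has expectation at least $\sigma^2\Gamma$. This difference is at most $R$ on the event in the statement, and at most $T(T+1)^2$ elsewhere. So $\sigma^2\Gamma\le R+1$. ∎

## 5 Additional results

### 5.1 Independent noise and finite orders

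In the moving average construction of Theorem 4.4, the noise is bounded, independent and zero-mean, the signal is always bounded, and the good event depends only on $\theta$. Averaging over $\theta$ shows that every learner has expected regret $\Omega(T\log\log T/\log T)$ on data generated by some fixed model in $\mathcal M(0,B)$. The threshold is therefore present in the stochastic setting of [AHMS13].

These models can be taken to have finite order. On the good event, $b=\chi_1e^{-h}$ is analytic on $|z|\le1+1/T$ and bounded there by $T^C$, since $|h|\le e\|h\|_\infty$ on that disc. On the closed unit disc,
$$|b|\ge D^{-1}e^{-\delta D}(1+\delta D)^{-2}T^{-1}\ge T^{-C}.$$
By Cauchy's estimate, truncating $b$ at degree $C'T\log T$ leaves it without zeros in the closed disc. It also leaves the first $T$ predictions unchanged.

Now fix a large order $q$ and a horizon $T\ge q$. Run this construction with horizon $\lfloor cq/\log q\rfloor$, and set the noise to zero afterwards. The signal stays bounded and the generating model incurs no further loss. Thus, for every $B>1$, the minimax regret against strictly invertible MA$(q)$ models with $\|\beta\|_1\le B$ is $\Omega(q/\log^2q)$. At $q=T$ this is $\Omega(T/\log^2T)$, whereas Theorem 3.2 gives $O(\sqrt{T\log T})$ for $B\le1$.

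### 5.2 Adversarial noise

The benchmark of [AHMS13] is allowed to use the true noise terms. That paper regards competition with the best such benchmark under adversarial noise as impossible, for reasons of identifiability. With zero initial conditions and the squared loss, Algorithm 1 achieves it.

Suppose that $a'X=b'\xi$ for a model in $\mathcal M(A,1-\varepsilon)$, where $\varepsilon\ge0$ and the noise is arbitrary subject to $|X_t|\le1$. A benchmark $(\alpha,\beta)\in\mathcal M(A,1)$ predicts $\alpha X+\beta\xi$. Its errors are
$$aX-\beta\xi=\frac{ab'-\beta a'}{b'}\,X .$$
The numerator has constant term $1$ and $\ell_1$ norm at most $3(A+1)$. These are therefore the errors of a model in $\mathcal M(3A+2,1-\varepsilon)$, and Theorem 3.1 bounds the regret against all these benchmarks at once.

## 6 Conclusion and discussion

When the order of an ARMA model is unrestricted, $\sum|\beta_i|=1$ is the exact boundary for regret $O(T^{1-c})$ with $c>0$. Below it, prediction has the same rate as linear regression on an $\ell_1$ ball. On it, moving average models retain that rate, while a large autoregressive part raises the exponent to $3/4$. Above it, invertibility saves at most a factor of $\log T/\log\log T$ over the trivial bound.

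Three questions remain. First, we have not closed the logarithmic gaps in the two cases with $B=1$ and $A\ge1$. Second, for $A\le1$ and $B=1$ our optimal algorithms are inefficient, and the exponent we prove in polynomial time is $3/4$ rather than $1/2$. Third, the comparison (F1) relies on the squared loss, so the rates on the threshold may differ for other convex losses.
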